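\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Proof of Fisher Consistency in Nonlinear\\ Sufficient Dimension Reduction for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lin, Li and Xue that the range of the tensor regression operator generates the central $\sigma$-field. The proof consists of one covariance identity and the fact that a bounded operator vanishing on a dense subspace is zero. It identifies all sufficient $\sigma$-fields at once, so that sufficiency, minimality and the existence of the central $\sigma$-field need no separate arguments. The regression operator need not have finite rank, and its range is never closed up. The condition we use on the response kernel is implied by universality, and we show that it cannot be weakened.
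\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few functions of $X$ that determine the conditional distribution of a response $Y$ \citep{li1991}. For tensor-valued $X$, linear reductions that respect the modes were developed by \citet{li2010} and \citet{zhong2015}. \citet{lin2025} made these reductions nonlinear, calling the result nonlinear tensor SDR (NTSDR). Their methods rest on their Theorem~1, which says that the range of a regression operator generates the central $\sigma$-field. That theorem is the subject of this paper.

\citet{lee2013} introduced the central $\sigma$-field, proved its existence under a domination condition, and proposed generalized sliced inverse regression (GSIR) to estimate it. \citet{li2017} extended GSIR to functional data. In this line of work, one first shows that the reduction is measurable with respect to the central $\sigma$-field, and then obtains equality from a completeness assumption; see \citet{choi2026} for a recent statement. \citet{zeng2026} work with a sufficient $\sigma$-field that is minimal up to null sets, which is also our convention.

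The work closest to our argument concerns conditional means. \citet{fukumizu2004} related $E[g(Y)|X]$ to covariance operators, and \citet[Proposition~4.2]{klebanov2020} showed that the regression operator sends $g$ to this conditional mean, up to a constant. \citet[Theorem~4]{fukumizu2009} and \citet{yin2011} showed, for linear reductions, that the conditional means of a rich family of functions of $Y$ detect sufficiency. Both ideas are used here and neither is ours. What we add is an arrangement in which each takes a few lines and nothing else is needed. Both are proved below, and no result from the SDR or kernel literature enters the proof.

\citet{lin2025} prove their theorem in a supplement that was not available to us, so we cannot compare the two proofs line by line. According to their main text, their proof uses a finite-rank assumption, which they say could be removed by a careful treatment of the closure of the range. Our proof needs neither the assumption nor that treatment.

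Section~2 sets up the problem and outlines the argument, and Section~3 defines the regression operator. Section~4 states the theorem, Section~5 applies it to the Tucker and CP envelopes, and Section~6 concludes. Proofs are in the appended Supplementary Material, where Section~S.1 proves the theorem in full.

\section{Outline of our approach}

\subsection{Sufficient $\sigma$-fields}

Let $X$ and $Y$ be defined on $(\Omega,\mathcal F,P)$, with values in $\Omega_X\subseteq\real^{p\times q}$ and $\Omega_Y$ and distributions $P_X$ and $P_Y$. A $\sigma$-field $\cG\subseteq\sigma(X)$ is \emph{sufficient} if $Y\indep X\mid\cG$, that is, if
\begin{align}\label{eq:sufficient}
P(Y\in B\mid X)=P(Y\in B\mid\cG)\quad\text{almost surely, for each measurable } B\subseteq\Omega_Y .
\end{align}
Null sets do not affect (\ref{eq:sufficient}), so minimality is understood modulo null sets. Let $\overline\cG$ be generated by $\cG$ and the null sets in $\mathcal F$. An integrable random variable $Z$ is $\overline\cG$-measurable if and only if $Z=E(Z|\cG)$ almost surely.

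\begin{definition}
A sufficient $\sigma$-field is the \emph{central $\sigma$-field} if it is contained in $\overline\cG$ for every sufficient $\cG$.
\end{definition}

\subsection{The tensor feature}

We recall the construction of \citet{lin2025}, with $r=\min(p,q)$.

\begin{assumption}\label{as:svd}
Almost surely, $X$ has $r$ distinct positive singular values, and the corresponding singular vectors have nonzero first entries.
\end{assumption}

Write $X=\sum_{i=1}^r U_i(X)V_i(X)^{\mathsf T}$, where $U_i$ and $V_i$ are the $i$th singular vectors, each scaled by the square root of the $i$th singular value, and the first entry of $U_i$ is positive. Given kernels $\kappa_U$ and $\kappa_V$, let $\cH_U$ and $\cH_V$ be the closed spans of their centered sections in the respective reproducing kernel Hilbert spaces (RKHSs). The feature map takes values in $\cH=\cH_U\otimes\cH_V$ and is given by
\[
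F(x)=\sum_{i=1}^r\big[\kappa_U(\cdot,U_i(x))-E\kappa_U(\cdot,U_i(X))\big]\big[\kappa_V(\cdot,V_i(x))-E\kappa_V(\cdot,V_i(X))\big].
\]
For $h\in\cH$ we write $h(x)=\langle h,F(x)\rangle$, and we let $\cH_X$ be the space of these functions of $x$. Assumption~\ref{as:svd} serves only to define $F$.

\subsection{One operator for sufficiency and minimality}

The shortest derivation we can assemble from published arguments has three parts. The first identifies the regression operator with a conditional mean. The second passes from conditional means to conditional independence. \citet{fukumizu2009} do this with conditional covariance operators, a variance decomposition and conditional laws, and \citet{yin2011} by approximating indicators; either argument must be adapted from subspaces to $\sigma$-fields. The third shows that the resulting $\sigma$-field is the smallest sufficient one.

We reduce the first part to one line and merge the other two. For an \emph{arbitrary} $\sigma$-field $\cG\subseteq\sigma(X)$, consider
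\begin{align}\label{eq:D}
D_\cG:L_1(P_Y)\to L_1(P),\qquad D_\cG\,\varphi=E[\varphi(Y)|X]-E[\varphi(Y)|\cG].
\end{align}
This operator vanishes on indicators exactly when $\cG$ is sufficient. It vanishes on the response RKHS exactly when the functions in the range of the regression operator are $\overline\cG$-measurable. By density, both statements say that $D_\cG=0$.

\section{Tensor Regression Operator}

Let $\kappa_Y$ be a positive definite kernel on $\Omega_Y$ with RKHS $\cH_Y^0$. As in \citet{lin2025}, expectations in Hilbert spaces are Bochner integrals, and the feature maps are taken to be measurable.

\begin{assumption}\label{as:moment}
$E\|F(X)\|^2$ and $E\kappa_Y(Y,Y)$ are finite.
\end{assumption}

By the Cauchy--Schwarz inequality, $h(X)$ and $g(Y)$ are then square integrable for all $h\in\cH$ and $g\in\cH_Y^0$. Put $\mu_Y=E\kappa_Y(\cdot,Y)$, and let $\cH_Y$ be the closed span of $\{\kappa_Y(\cdot,y)-\mu_Y:y\in\Omega_Y\}$. The covariance operators $\Sigma_{FF}:\cH\to\cH$ and $\Sigma_{FY}:\cH_Y\to\cH$ are the bounded operators determined by
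\begin{align}\label{eq:cov}
\langle h,\Sigma_{FF}h'\rangle=\cov[h(X),h'(X)],\qquad
\langle h,\Sigma_{FY}g\rangle=\cov[h(X),g(Y)].
\end{align}

\begin{assumption}\label{as:range}
The range of $\Sigma_{FY}$ is contained in that of $\Sigma_{FF}$.
\end{assumption}

\begin{definition}
The \emph{tensor regression operator} is $R=R_{FY}=\Sigma_{FF}^\dagger\Sigma_{FY}$. That is, for $g\in\cH_Y$, $Rg$ is the unique element of $\ker(\Sigma_{FF})^\perp$ such that
\begin{align}\label{eq:normal}
\Sigma_{FF}Rg=\Sigma_{FY}g .
\end{align}
\end{definition}

\section{Fisher Consistency for stretched-out NTSDR}

The kernel $\kappa_Y$ is \emph{universal} if $\cH_Y^0$ is a dense subspace of $C(\Omega_Y)$, where $\Omega_Y$ is a compact metric space. Common variants use $C_0(\Omega_Y)$, for a locally compact separable metric space, or $L_k(P_Y)$ with $1\le k<\infty$; see \citet{sriperumbudur2011}. Each of these three spaces is dense in $L_1(P_Y)$, and its norm dominates the $L_1$ norm (for the first two, see \citealp[Theorems~2.18 and 3.14]{rudin1987}). Hence universality in any of these senses implies
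\begin{align}\label{eq:dense}
\cH_Y^0+\real\ \text{ is dense in }\ L_1(P_Y).
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:svd}--\ref{as:range} hold, and suppose that
\begin{enumerate}
\item $\kappa_Y$ is universal or, more generally, (\ref{eq:dense}) holds;
\item $E[g(Y)|X=\cdot\,]$ has a version in $\cH_X+\real$ for every $g\in\cH_Y$.
\end{enumerate}
Put $\cG_R=\sigma\{h(X):h\in\ran(R)\}$. Then a $\sigma$-field $\cG\subseteq\sigma(X)$ is sufficient if and only if $\cG_R\subseteq\overline\cG$. In particular, $\cG_R$ is the central $\sigma$-field.
\end{theorem}

Theorem~1 of \citet{lin2025} is the last assertion, under the additional hypothesis that $R$ has finite rank. The proof uses no property of $F$ other than its being a square-integrable map into a Hilbert space, so it also covers their feature for tensors of higher order.

\citet{lin2025} do not say which notion of universality they intend. The next result shows that nothing is lost by using (\ref{eq:dense}): any condition on $\kappa_Y$ and $P_Y$ that makes their theorem true must imply it.

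\begin{proposition}\label{prop:sharp}
Let $P_X$ and $P_Y$ satisfy Assumptions \ref{as:svd} and \ref{as:moment}, with $P_X$ not a point mass. If (\ref{eq:dense}) fails, then some joint distribution with these marginals satisfies Assumption~\ref{as:range} and condition~2, has $R=0$, and makes $\cG_R$ insufficient.
\end{proposition}

\section{Tucker and CP Tensor Envelopes}

Both structured methods of \citet{lin2025} fit $s(Y)=R[\kappa_Y(\cdot,Y)-\mu_Y]$ by least squares. As in their explicit solutions, we let the coefficient functions range over $L_2(P_Y)$. For $b_1,\ldots,b_m\in\cH$, define
\[
Q(b_1,\ldots,b_m)=\min_{u_1,\ldots,u_m\in L_2(P_Y)}E\Big\|s(Y)-\sum_{k=1}^m u_k(Y)\,b_k\Big\|^2 .
\]

\begin{corollary}\label{cor:envelope}
Under the conditions of Theorem~\ref{thm:main}, $Q(b_1,\ldots,b_m)=0$ if and only if $\ran(R)\subseteq\spn\{b_1,\ldots,b_m\}$. In that case $Y\indep X\mid b_1(X),\ldots,b_m(X)$.
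\end{corollary}

\noindent{\em Tucker form.} The Tucker envelope is the smallest product $\cS_U\otimes\cS_V$ containing $\ran(R)$. Suppose its factors have finite dimensions $d_U$ and $d_V$, and minimize $Q$ over families $\{f_ig_j:i\le d_U,\ j\le d_V\}$ with $f_i\in\cH_U$ and $g_j\in\cH_V$. Bases of $\cS_U$ and $\cS_V$ give the value zero, so every minimizer does too. Thus $\spn\{f_i\}\otimes\spn\{g_j\}$ contains $\ran(R)$, and hence the envelope. Its dimension is at most $d_Ud_V$, so it equals the envelope. This is Theorem~2 of \citet{lin2025}.

\medskip
\noindent{\em CP form.} For any sequence of rank-one elements $f_1g_1,f_2g_2,\ldots$, the first $d$ with $Q(f_1g_1,\ldots,f_dg_d)=0$ is also the first $d$ with $\ran(R)\subseteq\spn\{f_1g_1,\ldots,f_dg_d\}$. This is their Theorem~5, if its stopping rule is read as the vanishing of the residual. The response covariance operator need not be nonsingular.

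\section{Conclusion}

The Fisher consistency of the tensor regression operator follows from the normal equation (\ref{eq:normal}) and the continuity of conditional expectation. Testing the single operator (\ref{eq:D}) on two families with dense span gives sufficiency and minimality together, with no appeal to conditional laws, completeness, finite rank or an existence theorem. Our treatment is at the population level, and does not concern the sample-level results of \citet{lin2025}.

\section*{Supplementary Material}

\subsection*{S.1\quad Proof of Theorem \ref{thm:main}}

Fix $g\in\cH_Y$ and put $e=E[g(Y)|X]-(Rg)(X)$. For every $h\in\cH$, the tower property, (\ref{eq:cov}) and (\ref{eq:normal}) give
\[
\cov[h(X),e]=\cov[h(X),\,g(Y)-(Rg)(X)]=\langle h,\ \Sigma_{FY}g-\Sigma_{FF}Rg\rangle=0 .
\]
By condition~2, $e$ is itself of the form $h(X)+c$. So $\var(e)=0$, and $e$ is almost surely constant.

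Now let $\cG\subseteq\sigma(X)$. The operator $D_\cG$ in (\ref{eq:D}) has norm at most $2$ and annihilates constants. Since $E[g(Y)|\cG]=E\{E[g(Y)|X]\,|\,\cG\}$ and $e$ is constant,
\begin{align}\label{eq:key}
D_\cG\,g=(Rg)(X)-E[(Rg)(X)\,|\,\cG]\qquad\text{for all } g\in\cH_Y .
\end{align}
Any $g_0\in\cH_Y^0$ orthogonal to $\cH_Y$ is constant, because $g_0(y)-Eg_0(Y)=\langle g_0,\kappa_Y(\cdot,y)-\mu_Y\rangle=0$. Hence $\cH_Y+\real=\cH_Y^0+\real$, which is dense in $L_1(P_Y)$ by (\ref{eq:dense}). Therefore
\[
\cG\text{ is sufficient}\iff D_\cG=0\iff D_\cG\,g=0\ \text{ for all }g\in\cH_Y\iff\cG_R\subseteq\overline\cG .
\]
The first equivalence holds by (\ref{eq:sufficient}) and the density of simple functions, the second by the density of $\cH_Y+\real$, and the third by (\ref{eq:key}). In particular, $\cG_R\subseteq\sigma(X)$ is sufficient and lies in $\overline\cG$ for every sufficient $\cG$. \qed

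\subsection*{S.2\quad Proof of Proposition \ref{prop:sharp}}

If (\ref{eq:dense}) fails, the Hahn--Banach theorem gives a nonzero $w\in L_\infty(P_Y)$ with $|w|\le1$ and $\int w\varphi\,dP_Y=0$ for all $\varphi\in\cH_Y^0+\real$. Choose $A$ with $0<P_X(A)<1$, and put $a=1_A-P_X(A)$. Then $1+a(x)w(y)$ is a probability density with respect to $P_X\times P_Y$, with marginals $P_X$ and $P_Y$. Under this distribution, for every $g\in\cH_Y$,
\[
E[g(Y)|X]=Eg(Y)+a(X)\int wg\,dP_Y=Eg(Y).
\]
So condition~2 holds and $\Sigma_{FY}=0$. It follows that Assumption~\ref{as:range} holds, $R=0$, and $\cG_R$ is trivial. But $\cov[a(X),w(Y)]=\int a^2\,dP_X\int w^2\,dP_Y>0$, so $X$ and $Y$ are dependent, and $\cG_R$ is not sufficient. \qed

\subsection*{S.3\quad Proof of Corollary \ref{cor:envelope}}

The operator $R$ is bounded by the closed graph theorem, as observed by \citet{klebanov2020}. Indeed, if $g_n\to g$ and $Rg_n\to h$, then $h\in\ker(\Sigma_{FF})^\perp$ and $\Sigma_{FF}h=\Sigma_{FY}g$, so $h=Rg$. Hence $E\|s(Y)\|^2<\infty$. The minimum defining $Q$ is attained by projecting $s(Y)$ onto $\cS=\spn\{b_1,\ldots,b_m\}$, so $Q=0$ if and only if $s(Y)\in\cS$ almost surely. This certainly holds if $\ran(R)\subseteq\cS$.

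Conversely, suppose $s(Y)\in\cS$ almost surely. Take $h\perp\cS$ and put $g=R^*h$. Then $g(Y)-Eg(Y)=\langle h,s(Y)\rangle=0$ almost surely, so $\Sigma_{FY}g=0$ and $Rg=0$. Thus $\|R^*h\|^2=\langle h,Rg\rangle=0$, which means $h\perp\ran(R)$. As $\cS$ is closed, $\ran(R)\subseteq\cS$.

Finally, this inclusion gives $\cG_R\subseteq\sigma\{b_1(X),\ldots,b_m(X)\}$, and the latter $\sigma$-field is sufficient by Theorem~\ref{thm:main}. \qed

\end{document}
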